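# Overfitting and the Exact Statistical Limit of Extracting a Predictable Component from a Gaussian Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictable Feature Analysis (PFA) searches a high-dimensional signal for the projections that are easiest to predict. With finite data it also finds predictability that is not there. We determine how large this effect can be and how much loss is unavoidable when the dimension $n$ and the sample size $T>n$ grow proportionally. The input may be any stationary Gaussian signal whose spectral density, after sphering, is Lipschitz and bounded below. No decomposition into sources and noise is assumed.

First, we bound the difference between training spectrum and true spectrum, simultaneously for all systems of a fixed number of features. Up to a vanishing error at any fixed number of lags, the squared relative error of the spectral amplitudes averages at most $n/T$. This is sharp, and it gives the exact training error of the best single feature in pure noise.

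Second, we solve the asymptotic minimax problem for extracting one component under unknown mixing. The solution covers every continuous concave function of the spectrum, including the PFA error of any order. If the input has a feature with spectrum $f$, a polynomial-time algorithm does as well, up to any fixed tolerance, as the worst admissible spectrum $g$ for which $f/g$ has relative variance at most $n/(T-n)$. No estimator can guarantee more.

## 1 Introduction

An agent that learns a model of its environment has a limited recording of its sensors. It must decide from that recording which aspects of the input will stay predictable. Richthofer and Wiskott [1] proposed PFA for this task and identified overfitting as its main difficulty. In their experiment the method tolerated about 50 noise dimensions with 1000 samples and about 100 with 2000. They saw overfitting even with respect to the unrelaxed objective, and they left the relation between dimension and sample size to future research. The same question arises for Slow Feature Analysis (SFA) [2] and Forecastable Component Analysis (ForeCA) [3].

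One way to study it is to plant a signal in white noise. PFA, however, is meant for inputs of unknown structure. In such an input every direction may have its own spectrum, and all directions may be coupled across time. This is the setting we treat.

Our first result, the *overfitting theorem*, covers any fixed number of features. For one feature it says that the true spectrum $h$ and the training spectrum $\tilde h$, viewed through finitely many lags, asymptotically satisfy
$$\int\Big(\sqrt{\tilde h/h}-1\Big)^2\le \frac nT .$$
The classical bound $1\pm\sqrt{n/T}$ on sample standard deviations thus extends to the whole spectrum with the same constant.

Our main result, the *resolution theorem*, concerns one component. It determines the best true prediction error that any method can guarantee. The relevant condition is
$$\frac{\int (f/g)^2}{\big(\int f/g\big)^2}-1\le\frac{n}{T-n}.\tag{1}$$
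Strictly inside this bound, a feature with spectrum $f$ can be hidden among independent sources with spectrum $g$. The substance of the theorem is that, within any convex class of spectra, **no input is harder than this simple one**. The overfitting bound alone does not give this: for small $n/T$ it allows twice the relative spectral error that (1) does.

Both theorems assume a Gaussian input with a regular spectral density (Definition 1). Appendix A.3 extends the upper bounds to a class of non-Gaussian linear processes.

Canonical analysis of time series goes back to Box and Tiao [4]. Generalized eigenproblems built from two temporal filters, which our algorithm uses, appear in Stone [5]. The sharp high-dimensional results closest to ours concern low-rank signals in a simple background, following [6]. They include transitions for lagged covariances and canonical correlations [7, 8, 9] and optimal spectral methods for index models [10, 11, 12]. Our lower bound is of this planted type. The matching upper bound has no planted model.

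The overfitting theorem resembles the "optimistic rates" of linear regression [13], and its sharpness part is a form of the edge formula in [14]. Our tools are the comparison with free probability in [15], the mechanism behind Lehner's formula [16], and Gaussian integration by parts for resolvents as in [17].

## 2 Extracting predictable features from finite data

### 2.1 Recall PFA

Let $x(t)\in\mathbb R^n$ be centered and stationary with invertible covariance. Let $z(t)$ be $x(t)$ sphered by its true covariance, which the learner does not know. Write $\int$ for the average over $\omega\in[-\pi,\pi]$. The spectral density $F$ of $z$ is Hermitian and satisfies $\int F=I$.

A *feature* is a signal $a^Tz(t)$ with $\|a\|=1$. Its spectrum is $h_a=a^TFa$. A *system* is a signal $A^Tz(t)$, where $A\in\mathbb R^{n\times r}$ has orthonormal columns. Its spectrum is $h_A=A^TFA$.

PFA minimizes the error of predicting the extracted signal from its own $p$ previous values. For one feature this error is
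$$\operatorname{err}_p(h)=\min_{b_1,\dots,b_p}\frac{\int|b|^2h}{\int h},\qquad b(\omega)=1-\sum_{j=1}^p b_je^{-ij\omega}.\tag{2}$$

### 2.2 Modeling the training phase

Throughout, $T\to\infty$ and
$$n/T\to\gamma\in(0,1),\qquad \beta=1-\gamma,\qquad \nu=\gamma/\beta .$$
"With high probability" means with probability tending to one, uniformly over the inputs under consideration. Matrix errors are measured in operator norm.

To avoid boundary effects we close the recording into a loop. Put $T_0=\lfloor\sqrt T\rfloor$ and take $T+T_0$ samples. For $1\le t\le T_0$, replace $x(t)$ by
$$\sin\tfrac{\pi t}{2T_0}\;x(t)+\cos\tfrac{\pi t}{2T_0}\;x(t+T).$$
Keep the first $T$ samples and read time modulo $T$. Losing $O(\sqrt T)$ samples does not change $\gamma$, so $T$ denotes the length of the loop whenever a loop is used.

Let $X\in\mathbb R^{T\times n}$ contain the looped $z(t)^T/\sqrt T$ as rows. The cyclic training autocovariances of a system are the Fourier coefficients of its periodogram, a measure $\hat h_A$.

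A *filter* is an even real function $k(\omega)$. We write $K$ for the circulant matrix with symbol $k$ and put
$$H_k=X^TKX,\qquad\text{so that}\qquad a^TH_ka=\int k\,d\hat h_a .$$

For the Gaussian inputs of Definition 1, $X$ can be coupled within $o(1)$ to the *cyclic model* (Appendix A.2). This is the Gaussian matrix whose covariance is block circulant with symbol $F/T$. Our probabilistic estimates bound $\lambda_{\min}(X^TKX+B)$ for bounded deterministic $K$ and $B$, with arbitrarily small slack. It therefore suffices to prove them in the cyclic model, and expectations refer to that model. There, for Lipschitz $k$ and real symmetric $M$,
$$\mathbb E H_k=\int kF+o(1),\qquad \mathbb E[XMX^T]\ \text{ is circulant with symbol }\ \tfrac1T\operatorname{tr}(FM).\tag{3}$$

### 2.3 Avoiding overfitting

Fix $L\ge1$. Let $\mathcal S_L$ be the set of even, $L$-Lipschitz functions $h\ge 1/L$ on the circle with $\int h=1$. It is convex, and compact in the supremum norm. Define the compact set of pairs of positive filters
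$$\mathcal P=\Big\{\Big(\frac{g}{e_0f},\ \frac1{e_0}\Big):\ e_0,f,g\in\mathcal S_L\Big\}.$$

Given an objective $J$ on $\mathcal S_L$ and an integer $q$, the algorithm has three steps.

1. Reserve the last $T_0$ samples for validation, discard the $T_0$ samples before them, and loop the rest.
2. For each $(k_1,k_2)$ in a fixed $1/q$-net of $\mathcal P$, compute a *candidate* feature minimizing $a^TH_{k_1}a\,/\,a^TH_{k_2}a$.
3. Estimate each candidate's spectrum by the Fejér mean of order $q$ of its validation autocorrelations. Round it to a fixed $1/q$-net of $\mathcal S_L$. Return the candidate $\hat a$ with the smallest resulting value of $J$.

These steps are invariant under invertible mixing, so they can be carried out on $x$ instead of $z$. For fixed $L$ and $q$ they require a bounded number of generalized eigenproblems. That number is large, and we make no attempt to optimize it.

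## 3 Criteria for suitable inputs and objectives

**Definition 1 (Regular input).** An input is *$L$-regular* if $F(\omega)\succeq I/L$ and $\|F(\omega)-F(\omega')\|\le L|\omega-\omega'|$ for all $\omega,\omega'$.

For such an input $F\preceq(1+\pi L)I$, and every feature spectrum lies in $\mathcal S_L$.

**Definition 2 (Suitable objective).** An objective $J:\mathcal S_L\to\mathbb R$ is *suitable* if it is continuous and concave.

The error $\operatorname{err}_p$ is suitable for every $p$. It is an infimum of linear functionals, hence concave. It is continuous because $h\le(1+\epsilon)h'$ implies $\operatorname{err}_p(h)\le(1+\epsilon)\operatorname{err}_p(h')$ on $\mathcal S_L$. The slowness $\int(2-2\cos\omega)h$ of SFA and the spectral entropy $-\int h\log h$ of ForeCA are also suitable.

**Definition 3 (Relative variance).** For a positive function $\rho$, put $\chi^2(\rho)=\int\rho^2\big/\big(\int\rho\big)^2-1$.

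## 4 Overfitting Theorem

**Theorem 1.** Fix $L,r,p$ and $\epsilon>0$, and let the input be Gaussian and $L$-regular.

(a) With high probability, for every system $A$ of $r$ features there is a spectral density $\tilde h$ with
$$\frac1r\int\Big\|\big(h_A^{-1/2}\,\tilde h\,h_A^{-1/2}\big)^{1/2}-I\Big\|_F^2\le\frac nT\tag{4}$$
whose autocovariances at lags $0,\dots,p$ are within $\epsilon$ of the training autocovariances of $A$. For $r=1$ this also holds for all convex combinations of the pairs $(h_a,\hat h_a)$.

(b) If $F=hI$ for some $h\in\mathcal S_L$, then for every even real trigonometric polynomial $k$, in probability,
$$\min_{\|a\|=1}\int k\,d\hat h_a\ \longrightarrow\ \inf\Big\{\int k\tilde h:\ \int\big(\sqrt{\tilde h/h}-1\big)^2\le\gamma\Big\}.$$

By (b), for one feature the ball in (a) cannot be reduced in any direction.

The proof needs three lemmas. In the first two, $X=\sum_i\xi_iX_i$ is any real matrix with independent standard Gaussian $\xi_i$, dimensions $O(T)$ and $\|\operatorname{Cov}X\|=O(1/T)$. Let $\ell_i$ be the creation operators on the full Fock space, so that $\ell_i^*\ell_j=\delta_{ij}$. Put
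$$Y=\sum_iX_i\otimes\ell_i,\qquad \Delta=\sum_iX_i\otimes\ell_i^* .$$
Omitting identity factors, we have
$$Y^*KY=\mathbb E[X^TKX],\qquad \Delta M\Delta^*=\mathbb E[XMX^T].\tag{5}$$
Thus $Y$ behaves like fresh data, and $\Delta$ carries the overfitting. If $M\succ0$ and a positive definite $E$ satisfies $E\succeq\mathbb E[XMX^T]$, then $\|E^{-1/2}\Delta M^{1/2}\|\le1$. Equivalently,
$$\Delta^*E^{-1}\Delta\preceq M^{-1}.\tag{6}$$

**Lemma 1.** For bounded deterministic symmetric $K$ and $B$, and $\epsilon>0$, with high probability
$$\lambda_{\min}(X^TKX+B)\ \ge\ \lambda_*-\epsilon,\qquad \lambda_*=\min\operatorname{sp}\big((Y+\Delta)^*K(Y+\Delta)+B\big).$$

*Proof.* We use [15, Theorem 2.10]. Let $Z=Z_0+\sum\xi_iZ_i$ be self-adjoint of size $d$, with $\sigma^2=\|\sum_{i\ge1} Z_i^2\|$ and $\sigma_0^2=\|\operatorname{Cov}Z\|$. With probability at least $1-e^{-t^2}$, every eigenvalue of $Z$ is within
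$$C\big(\sqrt{\sigma\sigma_0}\,(\log d)^{3/4}+\sigma_0t\big)$$
of the spectrum of the operator obtained by replacing $\xi_i$ with $\ell_i+\ell_i^*$.

Write $K=R^T\Sigma_0R$ with $R$ bounded and $\Sigma_0=\operatorname{diag}(I,-I)$. Consider
$$Z(s)=\begin{pmatrix}B-sI&X^TR^T\\RX&-\Sigma_0\end{pmatrix},\tag{7}$$
whose Schur complement is $X^TKX+B-sI$. Here $\sigma=O(1)$ and $\sigma_0=O(T^{-1/2})$.

For $s\le\lambda_*-\epsilon$, the Fock space version of $Z(s)$ has an inverse of norm $O(1/\epsilon)$. With high probability so does $Z(s)$. The upper left block of that inverse is $(X^TKX+B-sI)^{-1}$, so no eigenvalue of $X^TKX+B$ lies within $c\epsilon$ of $s$. Since $\|X\|=O(1)$ with high probability, a finite grid of values $s$ completes the proof. ∎

**Lemma 2.** Let $M,E\succ0$ and $K=K^T$ be bounded and deterministic, with $M^{-1}$ bounded. Suppose that $E\succeq\mathbb E[XMX^T]$, that $E$ commutes with $K$, and that $I+KE\succeq cI$ for a fixed $c>0$. Then for every $\epsilon>0$, with high probability,
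$$X^TKX\succeq\mathbb E\big[X^TK(I+KE)^{-1}X\big]-M^{-1}-\epsilon I .$$

*Proof.* If $e>0$ and $1+ke>0$, minimizing over $d$ gives
$$k|y+d|^2+\frac{|d|^2}{e}\ge\frac{k}{1+ke}|y|^2.\tag{8}$$
Applying this in a common eigenbasis of $K$ and $E$ yields
$$(Y+\Delta)^*K(Y+\Delta)+\Delta^*E^{-1}\Delta\succeq Y^*K(I+KE)^{-1}Y.$$
Now use (5), (6) and Lemma 1. ∎

The next lemma returns to the cyclic model. It shows that some choice of $M$ makes Lemma 2 nearly tight. Put $\lambda(k)=\mathbb E\lambda_{\min}(H_k)$.

**Lemma 3.** Let $k$ range over filters of bounded Lipschitz norm, and fix $\delta\in(0,1)$. Then $\lambda_{\min}(H_k)-\lambda(k)\to0$ in probability, uniformly in $k$. Moreover, there are deterministic matrices $M_k$, Lipschitz in $k$ uniformly in $T$, with the following properties for large $T$. Here $e_k=\frac1T\operatorname{tr}(FM_k)$.

- $cI\preceq M_k\preceq(3/\delta)I$, where $c>0$ does not depend on $\delta$.
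- $1+ke_k\ge c_\delta>0$.
- Uniformly in $k$,
$$M_k^{-1}=\int\frac{k}{1+ke_k}F-(\lambda(k)-\delta)I+o(1).\tag{9}$$

*Proof.* We have $\|X\|\le C$ except with exponentially small probability. On that set $\lambda_{\min}(H_k)$ is Lipschitz in $X$ and in $k$. Gaussian concentration and a finite net give the first claim, with exponentially small failure probability.

Choose a smooth $\psi$ with compactly supported derivative and values in $[c,3/\delta]$. Require $\psi(u)=1/(u+\delta)$ on $[-\delta/2,C']$, where $C'$ is a sufficiently large constant. Put
$$G=\psi(H_k-\lambda(k)I),\qquad M_k=\mathbb EG .$$
The bounds on $M_k$ are immediate. Its Lipschitz dependence on $k$ holds because $\psi$ is operator Lipschitz. Outside an exponentially unlikely event, $G$ is locally the resolvent $(H_k-\zeta I)^{-1}$ at $\zeta=\lambda(k)-\delta$. We may therefore differentiate it as a resolvent inside expectations, at a cost of $o(1)$.

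Let $\tilde X$ be an independent copy of $X$, and let $E$ be circulant with symbol $e_k$. We need two estimates.

First, $\mathbb E_{\tilde X}[\tilde XG\tilde X^T]=E+o(1)$ in mean square. Its symbol $\frac1T\operatorname{tr}(FG)$ has vanishing variance by the Poincaré inequality and is uniformly Lipschitz in $\omega$.

Second, $\|\mathbb E[\tilde XB\tilde X]\|=O(\|B\|/\sqrt T)$ for every $n\times T$ matrix $B$. In the Fourier basis, rows of $\tilde X$ at frequencies other than $\pm\omega$ are independent of row $\omega$. Each row of this expectation therefore has norm $O(\|B\|/T)$.

The derivative of $G$ in direction $\tilde X$ is $-G(\tilde X^TKX+X^TK\tilde X)G$. Integrate by parts in the factor $X$ immediately to the left of $G$. By the two estimates, for bounded deterministic $\Psi$,
$$(I+EK)\,\mathbb E[XGX^T]=E+o(1),$$
$$\mathbb E[X^T\Psi(I+EK)XG]=\mathbb E[X^T\Psi X]\,M_k+o(1).$$

In the Fourier basis, the diagonal entries of $\mathbb E[XGX^T]$ lie in $[0,C/\delta]$. Since $e_k$ is bounded below, the first identity gives $1+ke_k\ge c_\delta$.

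We may now take $\Psi=K(I+EK)^{-1}$ in the second identity. Its left side becomes $\mathbb E[H_kG]=I+\zeta M_k+o(1)$. Together with (3), this gives (9). ∎

**Proof of Theorem 1.** (a) Apply Lemma 1 to $X\otimes I_r$, acting on $\mathbb R^{n\times r}$. We continue to write $X$ for this matrix.

*Passing to Fock space.* Fix a large $p'\ge p$. The entries of the training and true autocovariances up to lag $p'$ are finitely many quadratic forms in $A$. Each has the form $X^TKX+B$. Apply Lemma 1 to a finite net of their linear combinations. By the separating hyperplane theorem, with high probability their values at any $A$ are arbitrarily close to the values of their Fock space versions in some real state of total mass $r$. For $r=1$ the same argument covers convex combinations of features.

At each Fourier frequency, this state defines $r\times r$ spectral matrices $h'$, $S$ and $\hat h'$ for $Y$, $\Delta$ and $Y+\Delta$. By (5),
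$$h'=\sum_jA_j^TFA_j\qquad\text{with}\qquad\sum_j\|A_j\|_F^2=r.$$
So $h'$ is Lipschitz, and its first $p'$ Fourier coefficients are close to those of $h_A$. Taking $p'$ large makes $h'$ uniformly as close to $h_A$ as we wish. In particular $h'\succ0$.

*Bounding $\Delta$.* Write $\int_T$ for the average over Fourier frequencies. For $\eta>0$, let $\Theta$ be block circulant with symbol $\theta=h'^{-1}Sh'^{-1}+\eta I$. Put
$$M=\big(\mathbb E[X^T\Theta X]\big)^{-1},\qquad E=\mathbb E[XMX^T].$$
By stationarity $E$ is block circulant, with a symbol $e\succ0$. From $\operatorname{tr}(\Theta E)=\operatorname{tr}(M^{-1}M)=nr$, and from (6), we get
$$\int_T\operatorname{tr}(\theta e)=\frac{nr}{T},\qquad \int_T\operatorname{tr}(e^{-1}S)\le\int_T\operatorname{tr}(\theta h').$$
Add these relations, use $e^{-1}+h'^{-1}eh'^{-1}\succeq2h'^{-1}$, and let $\eta\to0$. The result is
$$\int_T\operatorname{tr}(h'^{-1}S)\le nr/T.$$

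*Returning to spectra.* Put $v=(h'^{-1/2}\hat h'h'^{-1/2})^{1/2}$. After multiplication by $h'^{-1/2}$, the components of $Y$ and $Y+\Delta$ at a given frequency have covariances $I$ and $v^2$. Their cross-covariance is $v$ times a contraction, so the real part of its trace is at most $\operatorname{tr}v$. Hence
$$\|v-I\|_F^2\le\operatorname{tr}(h'^{-1}S).$$
Extend $v$ to a step function and set $\tilde h=h_A^{1/2}v^2h_A^{1/2}$. This satisfies (4). Its autocovariances are as required because $h'$ is uniformly close to $h_A$ and $\int\|v\|_F^2$ is bounded.

(b) The lower bound follows from (a). Replacing $n/T$ by $\gamma$ costs $o(1)$, by rescaling $v-1$.

For the upper bound use Lemma 3, and put $\mu=\int\frac{kh}{1+ke_k}-\lambda(k)+\delta$. By (9), $M_k^{-1}=\mu I+o(1)$, so $h/e_k=\mu/\gamma+o(1)$. If $\tilde h=v^2h$ lies in the ball, (8) gives
$$\int k\tilde h\ \ge\ \int\frac{kh}{1+ke_k}-\int(v-1)^2\frac h{e_k}\ \ge\ \lambda(k)-\delta-o(1).$$
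Since $\delta$ is arbitrary, this proves (b). ∎

### 4.1 Predictable features in pure noise

**Corollary 1.** For white Gaussian input, the smallest cyclic training error of a single feature at order $p$ converges in probability to
$$\operatorname{opt}_p(\gamma)=\inf\Big\{\operatorname{err}_p(h):\ \int h=1,\ \int\sqrt h\ge\sqrt{1-\gamma}\Big\}.$$
Furthermore,
$$\operatorname{opt}_1(\gamma)=(1-\gamma)^2,\qquad \lim_{p\to\infty}\operatorname{opt}_p(\gamma)^{1/p}=\cos^2\frac{\pi\gamma}{2}.$$

The true error of every such feature is $1$.

*Proof.* Up to scaling, the displayed constraint describes the ball $\int(\sqrt h-1)^2\le\gamma$. Optimal prediction polynomials can be chosen stable, hence with bounded coefficients. So Theorem 1(a) gives the lower bound. For the upper bound, apply Theorem 1(b) to $k=|b|^2-\eta$, with $\eta>\operatorname{opt}_p(\gamma)$ and a nearly optimal $b$.

Let $p=1$, and let $\varrho$ be the lag-one correlation. By symmetry we may assume $\varrho>0$. For $s>1$, Cauchy–Schwarz gives
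$$\beta\le\Big(\int\sqrt h\Big)^2\le\int(s-\cos\omega)h\cdot\int\frac1{s-\cos\omega}=\frac{s-\varrho}{\sqrt{s^2-1}} .$$
Taking $s=1/\varrho$ gives $1-\varrho^2\ge\beta^2$. Equality holds for $h\propto(s-\cos\omega)^{-2}$ with $s^{-2}=1-\beta^2$.

For large $p$ we use logarithmic capacity [19, Chapter 5]. A compact subset of the circle of normalized measure $\alpha$ has capacity at least $\sin(\pi\alpha/2)$, with equality for an arc. The indicator of a symmetric arc of measure $\beta$ lies in the ball. The $p$-th roots of the sup norms of its monic Chebyshev polynomials tend to its capacity $\cos(\pi\gamma/2)$. This gives the upper bound.

Conversely, let $t<\cos(\pi\gamma/2)$. The set $\{|b|\le t^p\}$ has capacity at most $t$, hence measure at most $\frac2\pi\arcsin t<\beta$. Every $h$ in the ball satisfies $\sqrt h\ge\epsilon$ on a set of measure at least $1-\gamma/(1-\epsilon)^2$. For small $\epsilon$ it follows that $\operatorname{err}_p(h)\ge c\,t^{2p}$, with $c>0$ independent of $p$ and $h$. ∎

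## 5 Resolution Theorem

Let $\mathcal S\subseteq\mathcal S_L$ be closed and convex. An *$\mathcal S$-input* is an $L$-regular Gaussian input whose feature spectra all lie in $\mathcal S$. For $f\in\mathcal S$ define
$$J_\nu(f)=\max\big\{J(g):\ g\in\mathcal S,\ \chi^2(f/g)\le\nu\big\}.$$

**Theorem 2.** Fix $L$, $\gamma\in(0,1)$, a suitable objective $J$, and $\epsilon>0$.

(a) There is a $q$, depending only on these, with the following property. For every $\mathcal S$ and every $\mathcal S$-input, the algorithm of Section 2.3 satisfies, with high probability,
$$J(h_{\hat a})\le\inf_{\|a\|=1}J_\nu(h_a)+\epsilon .$$

(b) Fix $\mathcal S$, $f\in\mathcal S$, and any estimator that selects a feature from $x(1),\dots,x(T)$. There is a sequence of $\mathcal S$-inputs, each having a feature with spectrum $f$, on which its output $\hat a$ satisfies, with high probability,
$$J(h_{\hat a})\ge J_\nu(f)-\epsilon .$$

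The algorithm knows neither $f$ nor $\mathcal S$. In (a) one may take $\mathcal S$ to be the closed convex hull of the input's own feature spectra, so this set imposes no further assumption. The estimator in (b) may know both $f$ and $\mathcal S$, and may use unlimited computation.

Again we need three lemmas.

**Lemma 4.** For continuous $v>0$, the function $t\mapsto\chi^2\big(v/(1+tv)\big)$ is nonincreasing on $[0,\infty)$. It is strictly decreasing unless $v$ is constant.

*Proof.* The function $v_t=v/(1+tv)$ has derivative $-v_t^2$ in $t$. Hence
$$\frac d{dt}\log\big(1+\chi^2(v_t)\big)=2\frac{\int v_t^2}{\int v_t}-2\frac{\int v_t^3}{\int v_t^2}.$$
Apply Cauchy–Schwarz. ∎

The following lemma is the central step.

**Lemma 5.** For every $\epsilon>0$ and all sufficiently large $q$, the following holds with high probability. For every feature spectrum $f$ of the input, some convex combination $g$ of the candidates' true spectra satisfies $\chi^2(f/g)\le\nu+\epsilon$.

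*Proof.* Let $\mathcal F$ be a compact set of uniformly Lipschitz filters. Choose it to contain all $k_1-\theta k_2$ with $(k_1,k_2)\in\mathcal P$ and $0\le\theta\le\max(k_1/k_2)$. Apply Lemma 3 with $\delta=1/q$, and write $m_k=1+ke_k>0$.

*Step 1: a good event.* For fixed $q$, the following statements hold with high probability.

(i) $\|X\|\le C$, and $|\lambda_{\min}(H_k)-\lambda(k)|\le1/q$ for all $k\in\mathcal F$.

(ii) The conclusion of Theorem 1(a) holds for convex combinations, with $r=1$, lags up to $q$ and tolerance $1/q$.

(iii) For all $k\in\mathcal F$ and all filters $t$ of Lipschitz norm at most $q$ with $m_k+t\ge1/q$,
$$H_{k+t/e_k}\succeq\int\Big(\frac1{m_k}-\frac1{m_k+t}\Big)\frac F{e_k}+\Big(\lambda(k)-\frac2q\Big)I.$$

To obtain (iii), apply Lemma 2 to the filter $k+t/e_k$ and the matrix $M_k$, and substitute (9). A finite net makes it uniform in $(k,t)$.

Since $M_k^{-1}\succ0$, equation (9) also gives, for large $T$ and every feature spectrum $f$,
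$$\int\frac{kf}{m_k}\ge\lambda(k)-\frac2q.\tag{10}$$

*Step 2: a self-consistent pair of filters.* Fix a realization in the good event and a feature spectrum $f$. Let $\mathcal K$ be the convex hull of the candidates' true spectra. For $(e_0,g)\in\mathcal S_L\times\mathcal K$, put
$$k_1=\frac g{e_0f},\qquad k_2=\frac1{e_0},\qquad \theta=\min_{a\ne0}\frac{a^TH_{k_1}a}{a^TH_{k_2}a},\qquad k=k_1-\theta k_2 .$$
Then $k\in\mathcal F$ and $\lambda_{\min}(H_k)=0$. Also $\theta$ lies between two positive constants.

Fix a continuous partition of unity on $\mathcal P$, subordinate to the $2/q$-balls around the net points. Use its values at $(k_1,k_2)$ to average the candidates' true spectra and their periodograms. Call the averages $g'$ and $\hat h$. Each candidate involved minimizes the ratio for a pair within $2/q$ of $(k_1,k_2)$, so
$$\int k\,d\hat h=O(1/q).\tag{11}$$

The map $(e_0,g)\mapsto(e_k/\!\int e_k,\ g')$ is continuous. It maps $\mathcal S_L\times\mathcal K$ into itself, because $e_k$ is a positive combination of feature spectra. By Schauder's theorem it has a fixed point. There $e_k=se_0$, with $s$ bounded below by a positive constant independent of $q$, and
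$$m_k=1+s\Big(\frac gf-\theta\Big).\tag{12}$$
We claim that this $g$ has the required property once $q$ and then $T$ are large.

*Step 3: a limit.* Suppose the claim fails. Then there are good realizations and fixed points with $q\to\infty$ and $\chi^2(f/g)>\nu+\epsilon$. We may take $T$ large enough that (10) holds and $|n/T-\gamma|\le1/q$.

Pass to a subsequence along which $f,g,e_0,k$ converge uniformly, $\theta$ converges, $\hat h$ converges weakly, and $s$ converges in $(0,\infty]$. Keep the same letters for the limits. By (11), $\int k\,d\hat h=0$.

By (ii), $\hat h$ is a weak limit of densities $v_j^2g$ with $\limsup\int(v_j-1)^2\le\gamma$. For every continuous $u>0$ we have $uv_j^2+1/u\ge2v_j$, and therefore
$$\int(u-1)\frac{d\hat h}{g}+\int\Big(\frac1u-1\Big)\ge-\gamma.\tag{13}$$
We will show $\chi^2(f/g)\le\nu$, which is a contradiction.

*Step 4: the case $s=\infty$.* Positivity in (12) forces $k\ge0$. Take $u=1+tk$ in (13) and let the constant $t$ tend to infinity. This shows that $\{k>0\}$ has measure at most $\gamma$. So $\rho=f/g$ attains its maximum $1/\theta$ on a set of measure at least $\beta$. Hence
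$$1+\chi^2(\rho)\le\frac{\max\rho}{\int\rho}\le\frac1\beta=1+\nu .$$

*Step 5: the case $s<\infty$.* Put $e=se_0$ and $m=1+ke\ge0$. Both are Lipschitz. Evaluate (iii) at the candidates and average with the weights of Step 2. For every strictly positive Lipschitz filter $t$, Fatou's lemma gives
$$\int\frac te\,d\hat h\ge\int\frac{t}{m(m+t)}\,\frac ge.\tag{14}$$
Take $t$ constant, divide by it, and let it decrease to zero. We obtain $\int m^{-2}<\infty$. A Lipschitz function with this property has no zero.

Since $m>0$, uniform convergence now gives (14) for all small Lipschitz filters $t$ of either sign. Differentiating at $t=0$ shows that $\hat h$ has density $v^2g$, where $v=1/m$. From (13) with $u=m$, from (11) and from (10), we get
$$\int(1-v)^2\le\gamma,\qquad \int kv^2g=0,\qquad \int kvf\ge0.\tag{15}$$
The first relation implies $\chi^2(v)\le\nu$, because $\min_{c}\int(1-cv)^2=1-(\int v)^2/\int v^2$.

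Put $m_0=1-s\theta<1$. By (12),
$$\frac fg=\frac{s}{m-m_0}=\frac{sv}{1-m_0v}.$$
If $m_0\le0$, Lemma 4 gives $\chi^2(f/g)\le\chi^2(v)\le\nu$.

If $m_0>0$, the last two relations in (15) give
$$0\le\frac1s\int kvf=\int kv^2g\,\Big(\frac m{m-m_0}-\frac1{1-m_0}\Big).$$
The factor $k$ has the sign of $m-1$, and the bracket has the opposite sign. Thus $m\equiv1$. Then $f/g$ is constant and $\chi^2(f/g)=0$. ∎

**Lemma 6.** Let $f,g\in\mathcal S_L$ with $\chi^2(f/g)<\nu$. Take $n$ independent Gaussian sources, one with spectrum $f$ and the others with spectrum $g$. For every estimator there are invertible mixings of these sources for which $h_{\hat a}\to g$ uniformly, in probability.

*Proof.* This proof uses the unlooped samples. Let $\Sigma_f$ and $\Sigma_g$ be the $T\times T$ Toeplitz covariances. Multiply the data by $\Sigma_g^{-1/2}$ and rescale the first source by $(\int f/g)^{-1/2}$. The source matrix becomes $Z=[\,y,N\,]$, where $N$ is standard Gaussian and $y\sim\mathcal N(0,\Sigma)$.

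By the asymptotics of products and inverses of Toeplitz matrices [20], the eigenvalues of $\Sigma$ stay in a compact positive interval, and
$$\tfrac1T\operatorname{tr}\Sigma\to1,\qquad \tfrac1T\operatorname{tr}\Sigma^2\to1+\chi^2(f/g).$$
Put $\kappa=1-\beta(1+\chi^2(f/g))>0$ and $K=\Sigma^{-1}-\beta I$.

*Positivity.* Apply Lemma 2 to $Z/\sqrt T$. For a small $t>0$, take $\mu=\beta-t$ and
$$E=I/\mu,\qquad M^{-1}=\mu\operatorname{diag}\big(\kappa/2,\ \gamma+t\kappa/2,\ \dots,\ \gamma+t\kappa/2\big).$$
The hypotheses hold for large $T$, and $K(I+KE)^{-1}=\mu(I-\beta\Sigma)(I-t\Sigma)^{-1}$. The expectation in Lemma 2 is diagonal. Up to $o(1)$, its first entry is $\mu(\kappa+O(t))$ and its other entries are $\mu(\gamma+t\kappa+O(t^2))$. Hence, with high probability,
$$Z^TKZ\succeq cTI.\tag{16}$$

*A random mixing.* Let $D=[\,d,D'\,]$ be an independent $n\times n$ matrix, with $d\sim\mathcal N(0,I/\beta)$ and $D'$ standard Gaussian and independent of $d$. The estimator observes $U=ZD^{-1}$. Put
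$$\Gamma=U^TU+I,\qquad H=U^TKU.$$
By (16) and $\|Z\|,\|D\|=O(\sqrt T)$, the event $H\succeq c\Gamma$ has high probability for some $c>0$. It depends only on $U$.

The likelihood contains the Jacobian $|\det D|^T$. Substitute $D'=\Gamma^{-1/2}\Xi$ and integrate over $\Xi$, using rotation invariance. The posterior density of $d$ is then proportional to
$$Q^{T/2}\exp\big(-\tfrac12d^THd-\tfrac\beta2Q\big),\qquad Q=d^T\Gamma d.$$
Its logarithmic gradient is $-Hd+(T/Q-\beta)\Gamma d$. Since $Q=\|y\|^2+\|d\|^2$, we have $\mathbb E|T-\beta Q|=o(T)$.

Express $\hat a$ in the observed coordinates, normalize it by $\hat a^T\Gamma\hat a=1$, and put $b=\Gamma\hat a$. On the event $H\succeq c\Gamma$, integrate by parts against the vector field $(b^Td)H^{-1}b$. Conditionally on $U$ and on any randomness of the estimator,
$$\mathbb E(b^Td)^2=b^TH^{-1}b+\mathbb E\Big[\Big(\frac TQ-\beta\Big)(b^Td)\,b^TH^{-1}\Gamma d\Big]\le\frac{1+\mathbb E|T-\beta Q|}{c}.$$
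Therefore $b^Td=o(\sqrt T)$ in probability.

*The true spectrum of the output.* Stack $\tilde U=\binom UI$, so that $\tilde UD=[\,\tilde y,\tilde N\,]$. The matrix $\tilde N$ is standard Gaussian and independent of $\tilde y$. Write $D^{-1}\hat a=(\alpha,w)$ for the output's coefficients on the sources. Then $\alpha\tilde y+\tilde Nw$ is a unit vector, and its inner product with $\tilde y$ is $b^Td$.

The column space of $\tilde U$ determines $U$. So $w$ is determined by $\tilde y$, the projection of $\tilde N$ onto $\tilde y^\perp$, and the estimator's randomness. These are independent of $\tilde y^T\tilde N/\|\tilde y\|$. Consequently, in probability,
$$|\alpha|=o(T^{-1/2})+O(T^{-1/2}\|w\|).$$
The unit norm also forces $|\alpha|+\|w\|\ge cT^{-1/2}$. Hence $\alpha/\|w\|\to0$, and the output spectrum tends to $g$. This holds on average over $D$, so it holds for some deterministic sequence of mixings. ∎

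**Proof of Theorem 2.** For $t\in(0,1)$ put $g_t=(1-t)g+tf$. With $\rho=f/g$, the ratio $f/g_t$ is proportional to $\rho/(1+\frac t{1-t}\rho)$. By Lemma 4,
$$\chi^2(f/g)\le\nu\quad\Longrightarrow\quad\chi^2(f/g_t)<\nu.\tag{17}$$
Choose $t$ so small that $|J(g_t)-J(g)|\le\epsilon/2$ for all $f,g\in\mathcal S_L$.

(a) By (17) and compactness, there is an $\epsilon'>0$ such that $\chi^2(f/g)\le\nu+\epsilon'$ implies $\chi^2(f/g_t)\le\nu$. Apply Lemma 5 with $\epsilon'$. For every feature spectrum $f$ it supplies a convex combination $g$ of candidate spectra with $J(g)\le J_\nu(f)+\epsilon/2$. By concavity, some candidate is at least as good as $g$.

By Appendix A.2, the validation estimates are within $O(\log q/q)$ of the true spectra with high probability. For large $q$, selection therefore loses at most another $\epsilon/2$.

(b) Let $g$ attain $J_\nu(f)$. By (17), Lemma 6 applies to $f$ and $g_t$. Every feature spectrum of the resulting input is a convex combination of these two, so it is an $\mathcal S$-input. The estimator's objective converges to $J(g_t)\ge J_\nu(f)-\epsilon/2$. ∎

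### 5.1 Dimension, sample size and prediction error

Suppose the input contains a feature with spectrum $f$, and we want a feature with error below a level $\eta>\operatorname{err}_p(f)$. Theorem 2 identifies the critical number of samples per dimension:
$$\frac Tn=1+\frac1{\min\{\chi^2(f/g):\ g\in\mathcal S,\ \operatorname{err}_p(g)\ge\eta\}} .$$
When samples are plentiful, the unavoidable loss has a simple form.

**Corollary 2.** Let $J=\operatorname{err}_p$, $\mathcal S=\mathcal S_L$, and $f\in\mathcal S_{L'}$ for some $L'<L$. Let $b$ be the optimal predictor for $f$ in (2), and put $\psi=(|b|^2-J(f))f$. As $\nu\to0$,
$$J_\nu(f)=J(f)+\sqrt\nu\,\|\psi\|_2+o(\sqrt\nu).$$
If $f$ is autoregressive of order at most $p$, with autocorrelations $\varrho_j$, then $\|\psi\|_2=J(f)\big(\sum_{j\ne0}\varrho_j^2\big)^{1/2}$.

*Proof.* Note that $\int\psi=0$. For $g$ in the ball put $\bar\rho=(f/g)/\int(f/g)$. Then
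$$J(g)-J(f)\le\int(|b|^2-J(f))\,g\,(1-\bar\rho)\le\sqrt\nu\,\big\|(|b|^2-J(f))g\big\|_2 .$$
By compactness, $g\to f$ uniformly as $\nu\to0$. This gives the upper bound.

For the lower bound take $g\propto f(1+t\psi)$, which lies in $\mathcal S_L$ for small $t$. Then $\chi^2(f/g)=t^2\|\psi\|_2^2+o(t^2)$. Differentiating (2) gives $J(g)=J(f)+t\|\psi\|_2^2+o(t)$.

In the autoregressive case $|b|^2f\equiv J(f)$, so $\psi=J(f)(1-f)$. Parseval's identity completes the proof. ∎

## 6 Future Work

The overfitting theorem covers systems, but we have proved the resolution theorem only for one component. The obstacle is the passage from a convex combination of spectra to a single candidate. For a system, that candidate need not consist of linearly independent features. Finding the exact limit for systems remains open.

The fixed point in Lemma 5 also suggests replacing the net of filters by an iteration. We have not analyzed its convergence.

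## References

1. S. Richthofer, L. Wiskott. Predictable Feature Analysis. arXiv:1311.2503, 2013.
2. L. Wiskott, T. Sejnowski. Slow feature analysis: unsupervised learning of invariances. *Neural Computation* 14, 2002.
3. G. Goerg. Forecastable component analysis. *ICML*, 2013.
4. G. Box, G. Tiao. A canonical analysis of multiple time series. *Biometrika* 64, 1977.
5. J. Stone. Blind source separation using temporal predictability. *Neural Computation* 13, 2001.
6. J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.
7. Z. Li, Q. Wang, J. Yao. Identifying the number of factors from singular values of a large sample auto-covariance matrix. arXiv:1410.3687.
8. D. Tieplova, P. Loubaton. On the largest singular values of certain large random matrices with application to the estimation of the minimal dimension of the state-space representations of high-dimensional time series. arXiv:2110.11627.
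9. A. Bykhovskaya, V. Gorin. High-dimensional canonical correlation analysis. arXiv:2306.16393.
10. M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* 19, 2019.
11. L. Defilippis, Y. Dandi, P. Mergny, F. Krzakala, B. Loureiro. Optimal spectral transitions in high-dimensional multi-index models. arXiv:2502.02545.
12. F. Krzakala, P. Mergny, V. Piccolo. Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.
13. L. Zhou, F. Koehler, D. Sutherland, N. Srebro. Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470.
14. J. Silverstein, S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.
15. A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.
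16. F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 1999.
17. U. Haagerup, S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. *Ann. of Math.* 162, 2005.
18. T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34, 2024.
19. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
20. R. Gray. *Toeplitz and Circulant Matrices: A Review*. Now Publishers, 2006.

## A Appendix

### A.1 Notation overview

| Symbol | Meaning |
|---|---|
| $n,\ T,\ r,\ p$ | input dimension, sample size, number of features, prediction order |
| $\gamma,\ \beta,\ \nu$ | limits of $n/T$, $1-n/T$ and $n/(T-n)$ |
| $F$ | spectral density of the sphered input |
| $h_a,\ \hat h_a$ | true spectrum and periodogram of a feature |
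| $X,\ H_k$ | normalized looped data, and $X^TKX$ |
| $\mathcal S_L$ | normalized even spectra that are $L$-Lipschitz and at least $1/L$ |
| $\chi^2$ | relative variance over frequency |
| $J_\nu(f)$ | best value of $J$ that can be guaranteed when a feature with spectrum $f$ exists |

### A.2 Looping and validation

We use two standard facts.

- A centered Gaussian matrix with dimensions $O(T)$ and covariance norm at most $\sigma^2$ has norm $O(\sigma\sqrt T)$ with high probability. This follows from a net argument.
- The Fejér mean of order $j$ approximates a Lipschitz function within $O(\log j/j)$. This also holds for matrix functions in operator norm.

*Looping.* The looping map $P:\ell^2(\mathbb Z)\to\mathbb R^T$ satisfies $PP^T=I$. Let $W$ and $W_\circ$ be the ordinary and cyclic shifts. The weights vary by $O(1/T_0)$ per step, so
$$\|PW^jP^T-W_\circ^j\|=O(|j|/T_0).$$
Approximate $F$ by Fejér means. The covariance of the looped data is then within $o(1)$ of the block circulant matrix with symbol $F$, and the same holds for their square roots. Apply both square roots to one standard Gaussian vector. The resulting data matrices differ by $o(\sqrt T)$, which gives the coupling of Section 2.2.

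*Validation.* The training and validation blocks are more than $T_0$ steps apart. Their cross-covariance is therefore unchanged if we subtract from $F$ its Fejér mean of order $T_0$. So it has norm $O(\log T/\sqrt T)$.

The training covariance is at least $I/L$. Hence the conditional mean of the validation matrix, given the training data, has norm $O(\log T)=o(\sqrt{T_0})$ with high probability. The remainder is independent of the training data, and its covariance is within $o(1)$ of the stationary one.

For a bounded number of candidates and lags, Chebyshev's inequality now shows that the validation autocovariances converge to the true ones.

### A.3 Non-Gaussian inputs

**Proposition.** Theorems 1(a) and 2(a) also hold for $L$-regular inputs of the form
$$z(t)=\sum_{j\ge0}\Psi_j\,\xi(t-j),$$
provided that the transfer function $\sum_j\Psi_je^{-ij\omega}$ is $L$-Lipschitz, and that all coordinates of all $\xi(t)$ are independent, centered, of unit variance and bounded by $L$.

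*Proof.* We use [18, Theorem 2.6]. Let $Z$ be a self-adjoint matrix of size $d$ that is a deterministic matrix plus a sum of independent centered self-adjoint matrices of norm at most $R$. Define $\sigma$ and $\sigma_0$ as in Lemma 1, for the Gaussian matrix with the same mean and covariance. With probability at least $1-de^{-t}$, the spectra of the two matrices are within Hausdorff distance
$$C\big(\sigma_0t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big).$$

Each innovation contributes to $X$ a matrix of norm at most $L\|\operatorname{Cov}X\|^{1/2}=O(T^{-1/2})$. Apply the cited theorem to (7) on a finite grid of values $s$, with $t=2\log T$, truncating the infinite sum with negligible error. The Schur complement shows that $\lambda_{\min}(X^TKX+B)$ differs from its Gaussian counterpart by $o(1)$ in probability. The same holds for $X\otimes I_r$. These eigenvalue bounds are the only probabilistic input to Theorem 1(a) and Lemma 5.

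For validation, replace the transfer function by its Fejér mean of order $T_0$. The net bound also holds for bounded independent innovations, so this changes the validation matrix by $O(\log T)$. By causality, the modified validation block is independent of the training data. Its empirical autocovariances along each candidate have variance $O(1/T_0)$, and the argument ends as in A.2. ∎
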